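\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Riemannian preconditioning of generalized Lyapunov equations\\ with a linear number of shifted solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the cost and the quality of the Gauss--Newton preconditioner used to compute rank-$p$ solutions of $AXM+MXA=BB^T$, where $A,M\succ0$ and $B$ has $r$ columns. This preconditioner requires on the order of $p^2$ shifted linear solves. We prove that at every stationary point it dominates the average of the Riemannian Hessian and a one-sided operator whose inversion takes only $p$ solves, and that it equals this average when $r=1$. Hence, at every nondegenerate local minimizer, $p$ solves give less than twice the Gauss--Newton condition number, and $2p$ solves give a condition number that is no larger. Moreover, $p(r+1)$ solves per step give local quadratic convergence without inner iterations. For $r=1$ and spectra filling an interval $[a,b]$, we find the limits of all eigenvalues of the preconditioned Hessian as the rank increases. Although the residual tends to zero, the condition number tends to a limit larger than one, which is asymptotic to $\pi^{-4}\log^2(4b/a)$ for large $b/a$.

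\medskip
\noindent\textbf{Keywords:} Generalized Lyapunov equations, Riemannian optimization, Preconditioning, Newton's method, Orthogonal polynomials
\end{abstract}

\section{Introduction}

The subject of this paper is the generalized Lyapunov equation
\begin{equation}\label{eq:lyap}
\cL X:=AXM+MXA=C,\qquad C=BB^T,
\end{equation}
with symmetric positive definite $A,M\in\R^{n\times n}$ and $B\in\R^{n\times r}$. Vandereycken and Vandewalle~\cite{VV10} approximate its solution by minimizing the energy norm of the error over positive semidefinite matrices of rank $p$. Huang and Huang~\cite{HH23} do so on the quotient manifold $\R_*^{n\times p}/\mathcal O_p$, with a truncated Newton's method and increasing $p$, and they extend the preconditioner of~\cite{VV10} to $M\ne I$.

This preconditioner inverts the Gauss--Newton operator, which is the Riemannian Hessian without its curvature term. One application in~\cite{HH23} solves $p(2p+1)$ systems of the form $(A+\lambda M)u=g$, and these solves account for most of the reported running time. Only $p$ of them involve the vector being preconditioned. The others resolve the coupling between a tangent direction $UV^T$ and its transpose. Thus one term of the Hessian is discarded, while another is kept at great expense. We ask how the two terms compare.

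\subsection{Contributions}

We show that at a stationary point the curvature term is always at least as large as the coupling term, and that the two are equal if $r=1$. Let $\cH$ be the Riemannian Hessian, $\cG$ the Gauss--Newton operator, and $\cS$ the one-sided operator obtained by discarding the coupling as well. Then
\begin{equation}\label{eq:mid}
\cG\succeq\tfrac12(\cS+\cH),\qquad\text{with equality if }r=1
\end{equation}
(Theorem~\ref{thm:main}). No assumption is made on the spectrum, the rank, or the size of the residual. The inequality and the identities behind it have three consequences.

First, linearly many solves are enough. Let $\kappa_\cG$ be the condition number achieved by the preconditioner of~\cite{HH23} at a nondegenerate local minimizer. Then $p$ solves achieve at most $2\kappa_\cG-1$, which is sharp, and $2p$ solves achieve at most $\kappa_\cG$ (Theorem~\ref{thm:cond}). The solves may be inexact at the price of a constant factor.

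Second, the Hessian itself is cheaper to invert than $\cG$ when $r\ll p$. This gives a quadratically convergent method with $p(r+1)$ solves per step (Theorem~\ref{thm:newton}).

Third, for $r=1$ we determine the limiting spectrum of $\cG^{-1}\cH$ as the rank increases (Theorem~\ref{thm:limit}). The curvature term is usually dropped on the ground that it is small near an accurate solution~\cite{HH23,BKR24}. Relative to $\cG$, it turns out to have a nonzero limit.

The results assume exact arithmetic, and no timings are reported.

\subsection{Related Work}

\paragraph{Preconditioners on the tangent space.}
The exact inversions of $\cG$ in~\cite{VV10,HH23} and in the later work of Bioli, Kressner and Robol~\cite{BKR24} use on the order of $p^2$ solves and a linear system of order $p^2$. Cheaper substitutes include the block diagonal metrics of Mishra and Sepulchre~\cite{MS16}, the overlapping block Jacobi preconditioner of Kressner, Steinlechner and Vandereycken~\cite{KSV16}, and the tangent space ADI iteration of~\cite{BKR24}. The operator $\cS^{-1}$ is the matrix case of the construction in~\cite{KSV16}, with the overlap counted once, and we do not claim it as new. To our knowledge, no method with $O(p)$ solves has been proved to match $\cG$ independently of the conditioning of $A$ and $M$. Section~\ref{sec:ex} shows that $\cS$ does not match $\cG$ at arbitrary points, nor at minimizers for indefinite $C$. The influence of the curvature term on alternating least squares is studied in~\cite{ORU18}.

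\paragraph{Stationary points and rational approximation.}
Energy minimization is related to $H_2$-optimal model reduction~\cite{BB14}, and the factored residual in Lemma~\ref{lem:stat} is known from~\cite{WP13,KS15}. In the scalar case $r=1$, second-order conditions for the $H_2$ problem are used in~\cite{FBG12} to analyze the iterative rational Krylov algorithm, and a Newton iteration for its shifts appears in~\cite{GAB08}. Baratchart, Stahl and Wielonsky~\cite{BSW01} prove that, for a Markov function whose measure satisfies Szeg\H{o}'s condition, the critical point of large degree is unique and is a nondegenerate minimizer; see also~\cite{BY09}. This is the closest precedent for Theorem~\ref{thm:limit}, which gives every limiting eigenvalue and needs only an almost everywhere positive density.

\subsection{Outline}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} defines the operators to be compared. Section~\ref{sec:one} states the one-sided preconditioner and proves~\eqref{eq:mid}. The Newton's method is given in Section~\ref{sec:newton} and the limiting spectrum in Section~\ref{sec:limit}. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions. The appendix treats nonstationary points and multiterm equations.

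\section{Preliminaries and Notation}\label{sec:pre}

\paragraph{Notation.}
We write $\langle Z,Z'\rangle=\tr(Z^TZ')$ and $\langle Z,Z'\rangle_\cL=\langle Z,\cL Z'\rangle$. For a self-adjoint operator $\cP$, its action is $\cP T$ and its quadratic form is $\cP(T)=\langle T,\cP T\rangle$. The ratio of the extreme eigenvalues of the pencil $(A,M)$ is $\kappa$. A \emph{solve} is a linear system with a matrix $A+\lambda M$ and one right-hand side.

\paragraph{The manifold.}
Let $1\le p<n$. A point of $\R_*^{n\times p}/\mathcal O_p$ is represented by a matrix $Y$ of full column rank, and we put $X=YY^T$ and $P_Y=Y(Y^TY)^{-1}Y^T$. Under the metric of~\cite[Section~5]{HH23}, the tangent space is isometric to
\[
\cT_Y=\{T=Y\xi^T+\xi Y^T:\xi\in\R^{n\times p}\}
\]
with the inner product $\langle\cdot,\cdot\rangle$. Its dimension is $np-p(p-1)/2$. The horizontal lift of $T$ is $\xi(T)=(I-\frac12P_Y)TY(Y^TY)^{-1}$.

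\paragraph{Ritz basis.}
Choose a basis $V=[v_1,\dots,v_p]$ of the range of $Y$ with
\[
V^TMV=I,\qquad V^TAV=\Lambda=\diag(\lambda_1,\dots,\lambda_p),\qquad\lambda_1\le\dots\le\lambda_p.
\]
Write $Y=V\hat Y$, $\hat X=\hat Y\hat Y^T$ and $A_j=A+\lambda_jM$, and set
\[
B_\perp=(I-MVV^T)B,\qquad D=[d_1,\dots,d_p]=B^TV\hat X^{-1}\in\R^{r\times p}.
\]
Note that $V^TB_\perp=0$.

\section{Problem Statement}\label{sec:prob}

The cost function of~\cite{VV10,HH23} is
\begin{equation}\label{eq:cost}
f(Y)=\tfrac12\|YY^T\|_\cL^2-\langle C,YY^T\rangle .
\end{equation}
With the residual $R=C-\cL X$, its differential is $T\mapsto-\langle R,T\rangle$. Hence $Y$ is stationary if and only if $RY=0$. By~\cite[Section~6.1]{HH23}, the Gauss--Newton operator and the Riemannian Hessian have the quadratic forms
\begin{equation}\label{eq:GH}
\cG(T)=\|T\|_\cL^2,\qquad
\cH(T)=\cG(T)-2\tr\big(\xi^T(I-P_Y)R(I-P_Y)\xi\big),
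\end{equation}
where $\xi$ is any matrix with $T=Y\xi^T+\xi Y^T$. Algorithm~3 of~\cite{HH23} applies $\cG^{-1}$.

A stationary point with $\cH\succ0$ is called a \emph{nondegenerate minimizer}. At such a point, and for $\cP\succ0$, let $\kappa_\cP$ be the ratio of the extreme eigenvalues of $\cP^{-1}\cH$. Our aims are to attain $\kappa_\cG$ with $O(p)$ solves and to find out how large $\kappa_\cG$ is.

The substitution $(A,B,Y)\mapsto(M^{-1/2}AM^{-1/2},M^{-1/2}B,M^{1/2}Y)$ reduces the problem to $M=I$. It preserves $f$, the form $\cG$, the form $\cS$ defined below and, at stationary points, the form $\cH$. We use it only in proofs.

\section{A One-Sided Preconditioner}\label{sec:one}

\subsection{Algorithm Statement}

Define
\[
\cU=\{U=[u_1,\dots,u_p]:V^TA_ju_j=0\text{ for all }j\},\qquad
\|U\|_\cU^2=\sum_ju_j^TA_ju_j=\|UV^T\|_\cL^2 .
\]
Lemma~\ref{lem:split} isolates the coupling term of $\cG$.

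\begin{lemma}\label{lem:split}
Every $T\in\cT_Y$ can be written uniquely as $T=VSV^T+UV^T+VU^T$ with $S=S^T$ and $U\in\cU$. Put $\Omega=V^TMU$ and
\begin{equation}\label{eq:S}
\cS(T)=\sum_{i,j}(\lambda_i+\lambda_j)S_{ij}^2+2\|U\|_\cU^2,\qquad
c(\Omega)=\sum_{i,j}(\lambda_i+\lambda_j)\Omega_{ij}\Omega_{ji}.
\end{equation}
Then, at every $Y$,
\begin{equation}\label{eq:GS}
\cG(T)=\cS(T)-2c(\Omega),\qquad
|\cG(T)-\cS(T)|\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\cS(T).
\end{equation}
\end{lemma}

\begin{proof}
Write $T=WV^T+VW^T$ and split the $j$th column of $W$ into a vector in the range of $V$ and a vector $A_j$-orthogonal to that range. This gives existence. Uniqueness follows from $p(p+1)/2+p(n-p)=\dim\cT_Y$.

The condition $U\in\cU$ reads
\begin{equation}\label{eq:gauge}
V^TAU+\Omega\Lambda=0,
\end{equation}
and its left-hand side is $V^T\cL(UV^T)V$. So $UV^T$ and $VU^T$ are $\cL$-orthogonal to $\mathcal V=\{V\Theta V^T:\Theta\in\R^{p\times p}\}$. Moreover,
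\[
\langle UV^T,VU^T\rangle_\cL=2\tr(V^TAU\,\Omega)=-2\tr(\Omega\Lambda\Omega)=-c(\Omega).
\]
Expanding $\|T\|_\cL^2$ gives the equality in~\eqref{eq:GS}.

For the inequality, take $M=I$ and let $\|Z\|_0^2=2\tr(Z^TA^{1/2}ZA^{1/2})$. In an eigenbasis of $A$ one sees that $\|Z\|_0^2\le\|Z\|_\cL^2\le k\|Z\|_0^2$ with $k=(\kappa+1)/(2\sqrt\kappa)$. The same bounds hold for the quotient norms on $\R^{n\times n}/\mathcal V$. In the first quotient norm the classes of $UV^T$ and $VU^T$ are orthogonal, because $U$ may be replaced by its component $A^{1/2}$-orthogonal to $V$. In the second, $UV^T$ and $VU^T$ are the representatives of least norm. Wielandt's inequality~\cite[Section~7.4]{HJ13} bounds the cosine of their angle in the second norm by $(k-1)/(k+1)$. This is the claimed constant.
\end{proof}

In particular, $\cS$ is bounded and positive definite uniformly in $Y$. Algorithm~\ref{alg:S} applies its inverse.

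\begin{algorithm}[ht]
\caption{One-sided preconditioner}\label{alg:S}
\begin{algorithmic}[1]
\REQUIRE $V$, $\Lambda$; the product $ZV$ for a symmetric $Z$; symmetric approximations $N_j$ of $A_j^{-1}$;
\ENSURE $T=VSV^T+UV^T+VU^T$;
\STATE Set $S_{ij}\gets v_i^TZv_j/(\lambda_i+\lambda_j)$ for all $i,j$;
\STATE Set $u_j\gets\Pi_jN_j\Pi_j^TZv_j$ for all $j$, where $\Pi_j=I-V(\Lambda+\lambda_jI)^{-1}V^TA_j$.
\end{algorithmic}
\end{algorithm}

The function $\frac12\cS(T)-\langle Z,T\rangle$ separates in $S,u_1,\dots,u_p$, and $\Pi_j$ is the $A_j$-orthogonal projector onto the admissible vectors $u_j$. Since $A_j^{-1}\Pi_j^T=\Pi_jA_j^{-1}$, the output for $N_j=A_j^{-1}$ minimizes this function. It is therefore $\cS^{-1}Z$ when $Z\in\cT_Y$. The cost is $p$ solves, $O(p)$ products with $A$ and $M$, and $O(np^2)$ further operations.

We also consider two sweeps, which take $2p$ solves and one action of the Hessian:
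\[
\cS_2^{-1}=2\cS^{-1}-\cS^{-1}\cH\cS^{-1}.
\]

\subsection{Spectral Analysis}

Lemma~\ref{lem:split} allows $\cS$ to exceed $\cG$ by a factor of about $\sqrt\kappa/4$. We now show that at a local minimizer the factor is at most two. Lemma~\ref{lem:stat} collects the first-order information; compare~\cite{WP13,KS15}.

\begin{lemma}\label{lem:stat}
At a stationary point,
\begin{equation}\label{eq:stat}
R=B_\perp B_\perp^T,\qquad AV-MV\Lambda=B_\perp D,\qquad
(\hat X^{-1})_{ij}=\frac{d_i^Td_j}{\lambda_i+\lambda_j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi=I-MVV^T$, so that $\Pi MV=0$. From $RV=0$ and $\Pi(\cL X)\Pi^T=0$ we get $R=\Pi R\Pi^T=B_\perp B_\perp^T$. Written out, $RV=0$ is
\begin{equation}\label{eq:sylv}
AV\hat X+MV\hat X\Lambda=BB^TV.
\end{equation}
Multiplying by $\Pi$ on the left and by $\hat X^{-1}$ on the right gives the second identity. Multiplying by $\hat X^{-1}V^T$ on the left and by $\hat X^{-1}$ on the right gives $\hat X^{-1}\Lambda+\Lambda\hat X^{-1}=D^TD$, which is the third.
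\end{proof}

The matrices $B_\perp$ and $D$ thus determine both the curvature, through $R$ and $\hat X^{-1}$, and the coupling, through $AV-MV\Lambda$. To compare the two, associate with $T\in\cT_Y$ the function
\begin{equation}\label{eq:K}
K(t)=\sum_{j=1}^pe^{-\lambda_jt}z_jd_j^T,\qquad z_j=B_\perp^Tu_j .
\end{equation}
Norms and inner products of such functions are taken in $L^2(0,\infty;\R^{r\times r})$, so that
\begin{equation}\label{eq:KK}
\|K\|^2=\sum_{i,j}\frac{(z_i^Tz_j)(d_i^Td_j)}{\lambda_i+\lambda_j},\qquad
\langle K,K^T\rangle=\sum_{i,j}\frac{(d_i^Tz_j)(d_j^Tz_i)}{\lambda_i+\lambda_j}.
\end{equation}

\begin{theorem}\label{thm:main}
At every stationary point of~\eqref{eq:cost} and for every $T\in\cT_Y$,
\begin{equation}\label{eq:main}
\cG(T)-\cH(T)=2\|K\|^2,\qquad \cS(T)-\cG(T)=2\langle K,K^T\rangle .
\end{equation}
Consequently,
\begin{equation}\label{eq:sq}
\cS(T)-\cH(T)=\|K+K^T\|^2,\qquad 2\cG(T)-\cS(T)-\cH(T)=\|K-K^T\|^2 .
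\end{equation}
In particular, $\cH\preceq\cG$, $\cH\preceq\cS$, and~\eqref{eq:mid} holds.
\end{theorem}

\begin{proof}
Take $\xi=(U+\frac12VS)\hat Y^{-T}$ in~\eqref{eq:GH}. We have $(I-P_Y)R(I-P_Y)=R=B_\perp B_\perp^T$ and $B_\perp^TV=0$. Therefore
\[
\cG(T)-\cH(T)=2\|B_\perp^TU\hat Y^{-T}\|_F^2=2\sum_{i,j}(\hat X^{-1})_{ij}\,z_i^Tz_j=2\|K\|^2,
\]
by the third identity in~\eqref{eq:stat}. The second identity gives $V^TAU=\Lambda\Omega+D^TB_\perp^TU$. Inserting this in~\eqref{eq:gauge} yields
\[
\Omega_{ij}=-\frac{d_i^Tz_j}{\lambda_i+\lambda_j}.
\]
Hence $c(\Omega)=\langle K,K^T\rangle$, and~\eqref{eq:GS} completes the proof of~\eqref{eq:main}. The sum and the difference of the two equations in~\eqref{eq:main} are~\eqref{eq:sq}. If $r=1$, then $K=K^T$.
\end{proof}

Theorem~\ref{thm:cond} turns these identities into bounds that do not depend on $A$, $M$, $B$, $n$ or $p$.

\begin{theorem}\label{thm:cond}
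At every stationary point with $\cH\succeq0$, and so at every local minimizer,
\begin{equation}\label{eq:equiv}
\tfrac12\cG\preceq\cS\preceq2\cG .
\end{equation}
At every nondegenerate minimizer the following hold.
\begin{enumerate}
\item $\kappa_\cS\le2\kappa_\cG-1$, with equality if $r=1$.
\item $\cS_2\succ0$ and $\displaystyle\kappa_{\cS_2}\le\kappa_\cG-\frac{\kappa_\cG-1}{4\kappa_\cG-3}\le\kappa_\cG$.
\item Suppose $\tau_1A_j^{-1}\preceq N_j\preceq\tau_2A_j^{-1}$ for all $j$, where $0<\tau_1\le1\le\tau_2$. Then the operator $\tilde\cS^{-1}$ applied by Algorithm~\ref{alg:S} satisfies $\kappa_{\tilde\cS}\le(\tau_2/\tau_1)(2\kappa_\cG-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in~\eqref{eq:equiv} follows from~\eqref{eq:GS}, and the upper bound from $\cS\preceq2\cG-\cH$.

Let $\cH\succ0$. Both $\cG$ and $\cS$ dominate $\cH$, and the three forms agree when $U=0$. So $\cG^{-1}\cH$ and $\cS^{-1}\cH$ have largest eigenvalue one, and $\kappa_\cP=\max_{T\ne0}\cP(T)/\cH(T)$ for $\cP\in\{\cG,\cS\}$. Statement~1 now follows from~\eqref{eq:mid}.

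An eigenvalue $t\in(0,1]$ of $\cS^{-1}\cH$ corresponds to the eigenvalue $2t-t^2$ of $\cS_2^{-1}\cH$. Thus $\cS_2\succ0$ and $\kappa_{\cS_2}=\kappa_\cS^2/(2\kappa_\cS-1)$, which increases with $\kappa_\cS\ge1$. Statement~1 gives $\kappa_{\cS_2}\le(2\kappa_\cG-1)^2/(4\kappa_\cG-3)$, and this is Statement~2.

Finally, with $g_j=\Pi_j^TZv_j$,
\[
\langle Z,\tilde\cS^{-1}Z\rangle=\sum_{i,j}\frac{(v_i^TZv_j)^2}{\lambda_i+\lambda_j}+2\sum_jg_j^TN_jg_j .
\]
Hence $\tau_1\cS^{-1}\preceq\tilde\cS^{-1}\preceq\tau_2\cS^{-1}$, which proves Statement~3.
\end{proof}

By Statement~3, a spectrally equivalent multigrid cycle may replace each solve. One may also round each shift up to a power of two, which gives $\tau_2/\tau_1=2$. Then at most $\log_2\kappa+2$ sparse factorizations serve all iterations and all ranks of the increasing rank method.

The number $\kappa_\cG$ is large when the minimizer is close to degenerate. Theorem~\ref{thm:cluster} bounds the number of eigenvalues that can be responsible. It uses Zolotarev's estimate in the form given in~\cite{BT17}: for $0<a\le b$ and $k\ge1$ there are $\sigma_1,\dots,\sigma_k>0$ such that
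\begin{equation}\label{eq:zol}
\phi(x)=\prod_{i=1}^k\frac{x-\sigma_i}{x+\sigma_i}\quad\text{satisfies}\quad
\max_{[a,b]}\phi^2\le4\exp\Big(-\frac{\pi^2k}{\log(4b/a)}\Big).
\end{equation}

\begin{theorem}\label{thm:cluster}
Let $Y$ be stationary with $\cH\succeq0$, and let $\cP\in\{\cG,\cS\}$. The eigenvalues of $\cP^{-1}\cH$ lie in $[0,1]$, and at most $pr$ of them differ from one. For every $k\ge1$, at most $kr^2$ of them are smaller than
\[
1-16\exp\big(-\pi^2k/\log(4\lambda_p/\lambda_1)\big).
\]
In particular, if $\cH\succ0$, the conjugate gradient method for $\cH$ with either preconditioner terminates within $pr+1$ steps, whatever $n$ and $\kappa$ are.
\end{theorem}

\begin{proof}
Let $\mathcal E=\cP-\cH$. By Theorem~\ref{thm:main}, $0\preceq\mathcal E\preceq\cP$ and
\[
\mathcal E(T)=\sum_{i,j}\frac{\langle E_i,E_j\rangle}{\lambda_i+\lambda_j},
\]
where $E_j=\sqrt2z_jd_j^T$ for $\cP=\cG$ and $E_j=z_jd_j^T+d_jz_j^T$ for $\cP=\cS$. This form depends only on $(z_1,\dots,z_p)$, so its rank is at most $pr$.

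Multiplying every $u_j$ by $(\lambda_j-\sigma)/(\lambda_j+\sigma)$ keeps $U$ in $\cU$ and lowers $\mathcal E(T)$ by exactly $2\sigma\|\sum_jE_j/(\lambda_j+\sigma)\|_F^2$. This quantity vanishes under $r^2$ linear conditions on $T$. Take $\phi$ from~\eqref{eq:zol} for $[\lambda_1,\lambda_p]$, put $m=\max_j\phi(\lambda_j)^2$, and let $T_\phi$ have the coordinates $(0,U\phi(\Lambda))$. Applying the $k$ factors in turn, we obtain a subspace of codimension at most $kr^2$ on which
\[
\mathcal E(T)=\mathcal E(T_\phi)\le\cP(T_\phi)\le2\cS(T_\phi)\le2m\,\cS(T)\le4m\,\cP(T).
\]
Here~\eqref{eq:equiv} was used twice. The Courant--Fischer theorem completes the proof.
\end{proof}

\section{A Newton's Method without Inner Iterations}\label{sec:newton}

\subsection{Algorithm Statement}

The function $K$ in~\eqref{eq:K} is defined at every $Y$, and so is the form
\[
\cN(T)=\cS(T)-\|K+K^T\|^2=\cS(T)-2z^T\Sigma z .
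\]
Here $z\in\R^{pr}$ stacks $z_1,\dots,z_p$, and by~\eqref{eq:KK} the matrix $\Sigma\succeq0$ has the $r\times r$ blocks
\[
\Sigma_{ij}=\frac{(d_i^Td_j)I_r+d_jd_i^T}{\lambda_i+\lambda_j}.
\]
Theorem~\ref{thm:main} says that $\cN=\cH$ at stationary points. Since $\cN$ is a low-rank modification of $\cS$, it can be inverted directly, as in Algorithm~\ref{alg:N}.

\begin{algorithm}[ht]
\caption{One step of the Newton's method}\label{alg:N}
\begin{algorithmic}[1]
\REQUIRE iterate $Y$;
\ENSURE next iterate $Y_+$;
\STATE Obtain $(S,U^0)$ from Algorithm~\ref{alg:S} with $Z=R$ and $N_j=A_j^{-1}$;
\STATE Set $W_j\gets A_j^{-1}B_\perp$ for all $j$, and $\Delta\gets\diag(B_\perp^TW_1,\dots,B_\perp^TW_p)$;
\STATE Solve $(I-\Delta\Sigma)z=z^0$, where $z_j^0=B_\perp^Tu_j^0$;
\STATE Set $u_j\gets u_j^0+W_j(\Sigma z)_j$ for all $j$;
\STATE Set $Y_+\gets Y+\xi(VSV^T+UV^T+VU^T)$.
\end{algorithmic}
\end{algorithm}

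A step takes $p(r+1)$ solves, $O(p)$ products with $A$ and $M$, and $O(np^2+npr^2+p^3r^3)$ further operations.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:newton}
A stationary point is a nondegenerate minimizer if and only if the $pr\times pr$ matrix $\Delta\Sigma$ has spectral radius less than one. Near such a point Algorithm~\ref{alg:N} is well defined, and its iterates converge to the point Q-quadratically on $\R_*^{n\times p}/\mathcal O_p$.
\end{theorem}

\begin{proof}
Since $V^TA_jW_j=V^TB_\perp=0$, the map $J:\cU\to\R^{pr}$, $U\mapsto z$, has the adjoint $J^*y=[W_1y_1,\dots,W_py_p]$, and $JJ^*=\Delta$. The operator $I-\cS^{-1}\cN$ vanishes on the coordinate $S$ and acts as $J^*\Sigma J$ on the coordinate $U$. Its nonzero eigenvalues are those of $\Delta\Sigma$, and they are positive. This proves the first statement.

Whenever $\cN\succ0$, the minimizer of $\frac12\cN(T)-\langle R,T\rangle$ has the coordinate $S$ of Step~1 and satisfies $U=U^0+J^*\Sigma JU$. Applying $J$ gives Step~3, and then Step~4. Thus the algorithm retracts the vector $-\cN^{-1}\operatorname{grad}f$.

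The operator $\cN$ depends smoothly on the point. Indeed, let $V$ be any $M$-orthonormal basis of the range of $Y$, with $\Lambda=V^TAV$ not necessarily diagonal. Then $\cU$ is given by~\eqref{eq:gauge}, and
\[
\cS(T)=\|VSV^T\|_\cL^2+2\|UV^T\|_\cL^2,\qquad K(t)=B_\perp^TUe^{-t\Lambda}D^T .
\]
The resulting form $\cN$ does not depend on the basis, so we may take $V=Y(Y^TMY)^{-1/2}$. The iteration map is therefore smooth near a nondegenerate minimizer. It fixes the minimizer, and its differential there is $I-\cN^{-1}\cH=0$. Taylor's theorem gives quadratic convergence.
\end{proof}

At stationary points, the first statement replaces the sufficient condition of~\cite[Theorem~6.2]{HH23} by a necessary and sufficient one.

\section{Limiting Spectrum under Increasing Rank}\label{sec:limit}

In this section $r=1$, and we consider a sequence of equations~\eqref{eq:lyap} of growing size $n$. If $(A,M)$ has eigenvalues $a_i$ and $M$-orthonormal eigenvectors $x_i$, put $\mu_n=\sum_i(x_i^TB)^2\delta_{a_i}$.

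\begin{assumption}\label{ass}
All $a_i$ lie in a fixed interval $[a,b]$ with $0<a<b$. The measures $\mu_n$ converge weakly to a finite measure $\mu$ whose absolutely continuous part has a positive density almost everywhere on $[a,b]$.
\end{assumption}

Let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals of the first kind with moduli $a/b$ and $\sqrt{1-a^2/b^2}$, and define
\[
\rho=\exp(2\pi\mathbf K/\mathbf K'),\qquad\theta_k=\frac1{\rho^k+\rho^{-k}},\quad k=1,2,\dots
\]
As $b/a\to\infty$, we have $\log\rho\sim\pi^2/\log(4b/a)$.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass} there is a function $n_0(p)$ with the following property. Along every sequence of stationary points with $p\to\infty$ and $n\ge n_0(p)$, the $k$th smallest eigenvalues of $\cG^{-1}\cH$ and $\cS^{-1}\cH$ converge, uniformly in $k$, to
\[
\frac{1-2\theta_k}{1-\theta_k}\qquad\text{and}\qquad1-2\theta_k,
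\]
respectively. In particular, these points are eventually nondegenerate minimizers, and
\begin{equation}\label{eq:klim}
\kappa_\cG\to1+\frac{\rho}{(\rho-1)^2},\qquad
\kappa_\cS\to1+\frac{2\rho}{(\rho-1)^2},\qquad
\kappa_{\cS_2}\to\Big(\frac{\rho^2+1}{\rho^2-1}\Big)^2 .
\end{equation}
\end{theorem}

The limits depend on $b/a$ alone. The proof uses the following special case of the Rakhmanov-type theorem for varying measures.

\begin{theorem}[\cite{CL99,BCL06}]\label{thm:lopez}
Let $\mu$ be as in Assumption~\ref{ass}. For each $p$, let $w_p$ be a monic polynomial of degree $p$ with all zeros in $[-b,-a]$. Let the orthonormal polynomials of $d\mu/w_p^2$ satisfy $xP_m=\beta_{m+1}^{(p)}P_{m+1}+\alpha_m^{(p)}P_m+\beta_m^{(p)}P_{m-1}$ with $\beta_m^{(p)}>0$. Then, for every fixed $k\in\mathbb Z$,
\[
\alpha_{p+k}^{(p)}\to\frac{a+b}2,\qquad\beta_{p+k}^{(p)}\to\frac{b-a}4\qquad(p\to\infty).
\]
\end{theorem}

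For a finite positive measure $\nu$ on $[a,b]$, define an operator on $L^2(0,\infty)$ by
\[
\Gamma_\nu g=\int\langle g,e_x\rangle\,e_x\,d\nu(x),\qquad e_x(t)=e^{-xt}.
\]
Since $\langle e_x,e_y\rangle=1/(x+y)$, its nonzero eigenvalues are those of the integral operator on $L^2(\nu)$ with kernel $1/(x+y)$. Lemma~\ref{lem:diag} diagonalizes the operator that arises in the limit.

\begin{lemma}\label{lem:diag}
Let
\[
d\nu_\infty(x)=\frac1{2\pi}\sqrt{\frac{(x-a)(b-x)}{(x+a)(x+b)}}\,dx,\qquad a\le x\le b.
\]
The nonzero eigenvalues of $\Gamma_{\nu_\infty}$ are $\theta_1,\theta_2,\dots$, and each is simple.
\end{lemma}

\begin{proof}
Recall that the integrals of $|(a^2-\tau^2)(b^2-\tau^2)|^{-1/2}$ over $[0,a]$ and $[a,b]$ are $\mathbf K/b$ and $\mathbf K'/b$. With $\gamma=\pi b/\mathbf K'$, put
\[
\zeta(s)=\exp\Big(-\gamma\int_0^s\frac{d\tau}{\sqrt{(a^2-\tau^2)(b^2-\tau^2)}}\Big),\qquad
\vartheta(x)=\gamma\int_a^x\frac{d\tau}{\sqrt{(\tau^2-a^2)(b^2-\tau^2)}}.
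\]
The first square root is analytic off $[-b,-a]\cup[a,b]$ and positive at zero. The exponent has period $\pm2\pi i$ around each slit. Hence $\zeta$ is single-valued, analytic and nonzero off the slits, including at infinity, and $\zeta(-s)=1/\zeta(s)$. The function $\vartheta$ increases from $0$ to $\pi$ on $[a,b]$. For $x\in[a,b]$, the two boundary values of $\zeta$ are $\rho^{-1/2}e^{\pm i\vartheta(x)}$ at $x$ and $\rho^{1/2}e^{\pm i\vartheta(x)}$ at $-x$.

Let $\Phi_k=\zeta^k+\rho^{-k}\zeta^{-k}$. Both of its boundary values at $x$ equal $2\rho^{-k/2}\cos k\vartheta(x)$, so $\Phi_k$ is analytic across $[a,b]$. On the other slit,
\begin{equation}\label{eq:jump}
\Phi_k(-x+i0)+\Phi_k(-x-i0)=2(\rho^{k/2}+\rho^{-3k/2})\cos k\vartheta(x)=\Phi_k(x)/\theta_k .
\end{equation}
Let $\chi(s)=\sqrt{(s+a)(s+b)}$ be analytic off $[-b,-a]$ with $\chi(s)\sim s$ at infinity, so that $\chi(-x\pm i0)=\pm i\sqrt{(x-a)(b-x)}$. The function $\psi_k=\chi\Phi_k'$ is analytic and bounded off $[-b,-a]$, and it vanishes at infinity. Differentiating~\eqref{eq:jump} gives its jump,
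\[
\psi_k(-x+i0)-\psi_k(-x-i0)=-\frac{i\sqrt{(x-a)(b-x)}}{\theta_k\,\chi(x)}\,\psi_k(x).
\]
Cauchy's formula therefore yields
\[
\theta_k\psi_k(s)=\int_a^b\frac{\psi_k(x)}{x+s}\,d\nu_\infty(x).
\]
On $(a,b)$ we have $\psi_k=-2k\rho^{-k/2}\chi\,\vartheta'\sin k\vartheta$. Thus $\psi_1$ has no zero there, and $\psi_k/\psi_1$ is a polynomial of exact degree $k-1$ in $\cos\vartheta$. By the Weierstrass theorem, the eigenfunctions $\psi_k$ span a dense subspace of $L^2(\nu_\infty)$. The $\theta_k$ are distinct, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take $M=I$. Since $r=1$, Theorem~\ref{thm:main} gives $\cG(T)=\cS(T)-2\|K\|^2$ and $\cH(T)=\cS(T)-4\|K\|^2$. Consider the map $U\mapsto K$ from $\cU$ to $L^2(0,\infty)$. Its adjoint sends $g$ to the matrix with columns $d_j\langle g,e_{\lambda_j}\rangle A_j^{-1}B_\perp$. The product of the map with its adjoint is therefore $\Gamma_\nu$, where
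\begin{equation}\label{eq:nu}
\nu=\sum_{j=1}^pd_j^2\,(B_\perp^TA_j^{-1}B_\perp)\,\delta_{\lambda_j}.
\end{equation}
Each nonzero eigenvalue $\theta$ of $\Gamma_\nu$ thus gives a common eigenvector of $\cS^{-1}\cG$ and $\cS^{-1}\cH$, with eigenvalues $1-\theta$ and $1-2\theta$. All remaining eigenvalues equal one. By Lemma~\ref{lem:diag} and Weyl's inequality, it suffices to prove that $\Gamma_\nu\to\Gamma_{\nu_\infty}$ in norm. As $x\mapsto e_x$ is norm continuous on $[a,b]$, this follows once $\nu\to\nu_\infty$ weakly.

By~\eqref{eq:sylv}, the $j$th column of $V\hat X$ is a multiple of $A_j^{-1}B$. These columns are independent, so the $\lambda_j$ are distinct. Put $w(x)=\prod_j(x+\lambda_j)$. Partial fractions show that the range of $V$ is the $p$-dimensional Krylov space of $A$ with starting vector $w(A)^{-1}B$. Let $q_0,q_1,\dots$ be the Lanczos vectors for this starting vector. Their coefficients $\alpha_m,\beta_m$ are the recurrence coefficients of $d\mu_n/w^2$.

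For fixed $p$, each moment of $d\mu_n/w^2$ converges to that of $d\mu/w^2$, uniformly in $(\lambda_1,\dots,\lambda_p)\in[a,b]^p$. The limiting moment matrices of any fixed order form a compact set of positive definite matrices. We can therefore choose $n_0(p)$ so that, for $n\ge n_0(p)$ and all such $w$, the coefficients of index at most $2p$ exist and are within $1/p$ of those of $d\mu/w^2$. Theorem~\ref{thm:lopez} now gives, along our sequence and for each fixed $k\in\mathbb Z$,
\begin{equation}\label{eq:coef}
\alpha_{p+k}\to(a+b)/2,\qquad\beta_{p+k}\to(b-a)/4 .
\end{equation}

By~\eqref{eq:stat} and the Lanczos relation, $B_\perp D=AV-V\Lambda=\beta_pq_pq_{p-1}^TV$. Hence~\eqref{eq:nu} becomes
\[
d\nu(x)=\beta_p^2\Big(\int\frac{d\omega_2(y)}{x+y}\Big)d\omega_1(x).
\]
Here $\omega_1=\sum_j(q_{p-1}^Tv_j)^2\delta_{\lambda_j}$ is the spectral measure of the $p\times p$ Lanczos matrix at its last coordinate, and $\omega_2$ is the spectral measure of $A$ at $q_p$. For large $p$, any given moment of $\omega_1$ or $\omega_2$ is a fixed polynomial in finitely many of the coefficients in~\eqref{eq:coef}. So $\omega_1$ and $\omega_2$ converge weakly to the spectral measures of the half-infinite and the doubly infinite Jacobi matrix with constant coefficients. These are the semicircle law and the arcsine law on $[a,b]$. Consequently,
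\[
\beta_p^2\,d\omega_1\to\frac{\sqrt{(x-a)(b-x)}}{2\pi}\,dx\ \text{ weakly},\qquad
\int\frac{d\omega_2(y)}{x+y}\to\frac1{\sqrt{(x+a)(x+b)}}\ \text{ uniformly on }[a,b].
\]
Thus $\nu\to\nu_\infty$ weakly. The limits~\eqref{eq:klim} follow by taking $k=1$.
\end{proof}

In the notation of this proof, $B-\prod_j(A-\lambda_jI)A_j^{-1}B$ lies in the range of $V$. For $M=I$ it follows that
\[
\|R\|_F=\|B_\perp\|_2^2\le\Big(\frac{b-a}{b+a}\Big)^{2p}\|C\|_F .
\]
So the residual tends to zero geometrically, while the largest eigenvalue of the relative curvature $\cG^{-1}(\cG-\cH)$ tends to $\theta_1/(1-\theta_1)$. This number is close to one when $b/a$ is large. The preconditioner is effective nonetheless, because the gap to one is of order $1/\log^2(b/a)$.

\section{Examples}\label{sec:ex}

\paragraph{Cost and quality.}
Table~\ref{tab} lists the numbers of solves and evaluates the limits~\eqref{eq:klim}. The rank $p=32$ is one of those in~\cite[Table~4]{HH23}. For $\cG$, all but $p$ of the solves depend only on $Y$ and can be shared between applications at the same iterate. Even then, each outer iteration needs on the order of $p^2$ solves.

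\begin{table}[ht]
\centering
\caption{Solves for one application, and limiting condition numbers for $r=1$.}\label{tab}
\begin{tabular}{llrrrrr}
\toprule
&\multicolumn{2}{c}{solves}&\multicolumn{4}{c}{$b/a$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-7}
operator&general $p$&$p=32$&$10^2$&$10^4$&$10^8$&$10^{12}$\\
\midrule
$\cG$~\cite{HH23}&$p(2p+1)$&2080&1.30&2.07&4.95&9.56\\
$\cS$&$p$&32&1.59&3.15&8.89&18.12\\
$\cS_2$&$2p$&64&1.16&1.87&4.71&9.32\\
$\cN$&$2p$&64&1&1&1&1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sharpness and the role of the hypotheses.}
For $t>1$, let
\[
M=I,\qquad A=\diag(1/t,\,t),\qquad v=(\sqrt t,1)^T/\sqrt{1+t},\qquad B=(A+I)v/\sqrt2 .
\]
Then $\kappa=t^2$, $v^TAv=1$, and $Y=v$ satisfies~\eqref{eq:sylv}. Since $B_\perp D=(A-I)v$, the only nonzero eigenvalue of the operator $\Gamma_\nu$ defined by~\eqref{eq:nu} is
\[
\theta=\tfrac12v^T(A-I)^2(A+I)^{-1}v=\Big(\frac{t-1}{t+1}\Big)^2 .
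\]
In the corresponding direction, $\cG(T)=(1-\theta)\cS(T)$ and $\cH(T)=(1-2\theta)\cS(T)$. So the bound in~\eqref{eq:GS} is attained.

For $t<3+2\sqrt2$ the point is a nondegenerate minimizer, and $\cS(T)/\cG(T)\to2$ as $t\uparrow3+2\sqrt2$. The upper constant in~\eqref{eq:equiv} is therefore sharp. For $t>3+2\sqrt2$ the point is a saddle, and the ratio $\cS(T)/\cG(T)=(t+1)^2/(4t)$ is unbounded. Hence stationarity alone does not imply~\eqref{eq:equiv}.

Finally, replace $C$ by the indefinite matrix $\cL(vv^T)$. This leaves $\cG$ and $\cS$ unchanged and makes $v$ a global minimizer with $\cH=\cG$. Then $\kappa_\cG=1$ but $\kappa_\cS=(t+1)^2/(4t)$. So Theorem~\ref{thm:cond} also needs $C\succeq0$.

\section{Conclusions}\label{sec:con}

In this paper, we have compared the two terms that separate the Riemannian Hessian of the Lyapunov energy from a one-sided operator. For a positive semidefinite right-hand side, the coupling term at a stationary point never exceeds the curvature term. As a result, at a nondegenerate minimizer $2p$ solves do at least as well as the Gauss--Newton preconditioner, and $p(r+1)$ solves invert the Hessian. For a right-hand side of rank one and spectra filling an interval, the preconditioned spectrum has an explicit limit as the rank increases. The analysis is local. It does not predict the number of outer iterations from a distant starting point, where the gap allowed by Lemma~\ref{lem:split} can occur.

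\appendix
\section{Appendix}

\subsection{Nonstationary Points}

Theorem~\ref{thm:main} persists at points that satisfy only the Galerkin condition $V^TRV=0$. The error is controlled by a scaled norm of the gradient, with no factor depending on $\kappa$.

\begin{proposition}
Let $M=I$ and $V^TRV=0$. Put $\varepsilon=\|A^{-1/2}RV\hat X^{-1}\Lambda^{-1/2}\|_2$ and $\eta=\varepsilon+\varepsilon^2/2$. Then
\[
-\eta\,\cS\preceq\cH-\cN\preceq\eta\,\cS,\qquad(1-\eta)\,\cS+\cH\preceq2\cG .
\]
\end{proposition}

\begin{proof}
We still have $(I-P_Y)R(I-P_Y)=B_\perp B_\perp^T$, and the third identity in~\eqref{eq:stat} uses only $V^TRV=0$. So $\cG(T)-\cH(T)=2\|K\|^2$ remains true. The second identity becomes $AV-V\Lambda=B_\perp D-RV\hat X^{-1}$. With $E=\hat X^{-1}V^TRU$, Equation~\eqref{eq:gauge} gives $\Omega=\Omega^0+\Omega^1$, where
\[
\Omega^0_{ij}=-\frac{d_i^Tz_j}{\lambda_i+\lambda_j},\qquad\Omega^1_{ij}=\frac{E_{ij}}{\lambda_i+\lambda_j}.
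\]
Let $\delta=c(\Omega)-c(\Omega^0)=2\tr(E\Omega)-c(\Omega^1)$. Since $c(\Omega^0)=\langle K,K^T\rangle$,
\[
\cH(T)-\cN(T)=-2\delta,\qquad2\cG(T)-\cS(T)-\cH(T)=\|K-K^T\|^2-2\delta .
\]
Now $\|\Lambda^{-1/2}E\|_F\le\varepsilon\|A^{1/2}U\|_F$, $\|\Omega\Lambda^{1/2}\|_F\le\|U\Lambda^{1/2}\|_F$, and $\|U\|_\cU^2=\|A^{1/2}U\|_F^2+\|U\Lambda^{1/2}\|_F^2$. The Cauchy--Schwarz inequality and $\lambda_i+\lambda_j\ge2\sqrt{\lambda_i\lambda_j}$ give
\[
2|\tr(E\Omega)|\le\varepsilon\|U\|_\cU^2,\qquad
|c(\Omega^1)|\le\tfrac12\|\Lambda^{-1/2}E\|_F^2\le\tfrac12\varepsilon^2\|U\|_\cU^2 .
\]
Hence $2|\delta|\le\eta\,\cS(T)$, which proves both claims.
\end{proof}

\subsection{Multiterm Equations}

The operator $\cG$ also serves as a preconditioner for equations with more terms~\cite{BKR24}. For those of symmetric bilinear systems, Algorithm~\ref{alg:S} can again replace it.

\begin{proposition}
Let $\mathcal BX=\sum_iF_iXF_i$ with symmetric $F_i$, and suppose that $|\langle T,\mathcal BT\rangle|\le\|T\|_\cL^2$ for all symmetric $T$. Then $\frac12\cG\preceq\cS\preceq3\cG$ at every local minimizer $Y\in\R_*^{n\times p}$ of $f(Y)-\frac12\langle X,\mathcal BX\rangle$, which is the cost function of $\cL X-\mathcal BX=C$.
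\end{proposition}

\begin{proof}
The minimizer is a stationary point of~\eqref{eq:cost} for the fixed right-hand side $C+\mathcal BX\succeq0$. Let $\cH$ be the Hessian of that problem. The second-order condition for the multiterm cost and Theorem~\ref{thm:main} give
\[
0\le\cH(T)-\langle T,\mathcal BT\rangle\le\cH(T)+\cG(T)\le3\cG(T)-\cS(T).
\]
The lower bound follows from~\eqref{eq:GS}.
\end{proof}

\end{document}
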